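# A RANDOMIZED PREDICTION METHOD FOR CONVEX–CONCAVE EQUILIBRIUM PROBLEMS THAT USES ONLY BEST RESPONSES AND HAS COMPLEXITY POLYNOMIAL IN $n$ AND $\log(1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

We seek a fixed point of an extremal mapping,

$$v^*\in G(v^*),\qquad G(v)=\operatorname{Argmin}\{\Phi(v,w)\mid w\in\Omega\}. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is convex and compact, and $\Phi$ is continuous on $\Omega\times\Omega$. We are given a point $v^0$ and numbers $0<r\le R$ such that $\Omega$ contains the ball of radius $r$ about $v^0$ and lies in the concentric ball of radius $R$. Following [1], put

$$\Psi(v,w)=\Phi(v,v)-\Phi(v,w),\qquad V(v)=\max_{w\in\Omega}\Psi(v,w),\qquad \bar V=\max_{v\in\Omega}V(v). \tag{1.2}$$

The *gap* $V$ is nonnegative and vanishes exactly on the solution set $\Omega^*$ of (1.1). Our standing assumption is that

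$$\Psi(v,w)\ \text{ is convex in } v \text{ and concave in } w. \tag{1.3}$$

In particular, $V$ is convex. Every continuous convex–concave saddle problem satisfies (1.3).

Antipin [2] solves (1.1) by gradient processes stabilized by a predictive feedback. He obtains finite convergence for a sharp equilibrium, an exponential rate for a quadratic one, and convergence without a rate in the degenerate case. His processes use the gradient of $\Phi$ and never evaluate $G$. We ask whether a fixed point can be computed efficiently from the extremal mapping itself.

Accordingly, a method may only submit a *query* $v\in\Omega$ and receive a *response* $w\in\Omega$ such that

$$\Psi(v,w)\ge V(v)-\theta\bar V. \tag{1.4}$$

For $\theta=0$ this means $w\in G(v)$. The choice among admissible responses may depend in any way on the history of the process, but not on its future random draws. No values or derivatives of $\Phi$ are revealed, and no projection onto $\Omega$ is available. In a game, the method sees the best replies of the players and never sees a payoff.

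Our aim is to construct, under condition (1.3), a randomized method whose output $v$ satisfies $\mathbb E\,V(v)\le\varepsilon\bar V$ after

$$O\!\left(n^9\log^9\frac{2R}{r\varepsilon}\right) \tag{1.5}$$

queries and polynomially many arithmetic operations. No smoothness, uniqueness or growth condition is required. The tolerance $\theta$ must be smaller than $\varepsilon$ by a factor polynomial in $n$ and $\log(2R/(r\varepsilon))$. As a consequence, an exact equilibrium of a zero-sum matrix game with integer payoffs of known bit length can be found from best replies alone, in polynomial time and with high probability.

The classical method with this information is fictitious play [3, 4]. For an $m_1\times m_2$ game, its gap after $k$ steps is $O(k^{-1/(m_1+m_2-2)})$ [5], and no exponent independent of the game is valid [6, 7]. Convergence of related averaging processes for nonlinear problems is proved in [8–10]. Randomly perturbed best replies [11–13] lead to bounds that are powers of $1/\varepsilon$. Cutting-plane methods [14, 15] are polynomial in $n$ and $\log(1/\varepsilon)$, but they need subgradients or payoff vectors, and a response (1.4) supplies neither.

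The closest result is due to Goldberg and Marmolejo-Cossío [16]. They obtain a polynomial number of best-response queries, with polylogarithmic dependence on the accuracy, for bimatrix games (not necessarily zero-sum) in which one player has a constant number of strategies. We know of no earlier bound of the form (1.5) for general convex–concave problems.

## 2. CLASSES OF CONVEX–CONCAVE PROBLEMS

If $\Omega$ is not full-dimensional in the following examples, we use coordinates in its affine hull.

**Saddle problems.** Let $L(x,p)$ be continuous, convex in $x$ and concave in $p$. For $v=(x,p)$ and $w=(z,y)$, put $\Phi(v,w)=L(z,p)-L(x,y)$. Then $\Psi=-\Phi$ satisfies (1.3), $V$ is the duality gap, and $G(v)$ consists of the pairs of best replies.

**Quadratic and bilinear problems.** Let $\Phi(v,w)=\frac12\langle Nw,w\rangle+\langle Mv+c,w\rangle$ with $N$ symmetric. Condition (1.3) holds if $N$ and $N+M+M^\top$ are positive semidefinite. For bounded $\Omega$, this covers both examples in [2, Section 3].

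**Games with many players.** Let player $i$ have a continuous cost $c_i$ that is convex in that player's own strategy and concave in the strategies of the others. Suppose that $\sum_i\lambda_ic_i$ is convex for some positive weights $\lambda_i$, as in [17]. Then $\Phi(v,w)=\sum_i\lambda_ic_i(w_i,v_{-i})$ satisfies (1.3). Examples are zero-sum polymatrix games and Cournot markets with linear demand and convex costs. The weights need not be known, since they do not affect $G$.

Condition (1.3) is not comparable with the skew-symmetry condition of [2], which reads $\Psi(v,w)+\Psi(w,v)\ge0$. On $[-1,1]$, the function $\Phi=w^2-vw$ satisfies only the former, and $\Phi=v^3w$ satisfies only the latter.

## 3. THE CONTROLLED METHOD

The uncontrolled process for (1.1) is $\dot v+v\in G(v)$. Control with respect to the derivative, as proposed in [2], would replace it by $\dot v+v\in G(v+\dot v)$. This inclusion is implicit, and resolving it is as hard as the original problem.

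We therefore replace the current point by a cloud of points $v+A\xi$, where $A$ is a matrix and $\xi$ is random. A displacement of the cloud can be imitated by changing the weights of responses that have already been received. The implicit prediction then becomes a problem of linear algebra. After the prediction, the cloud is moved and stretched in the direction of motion.

Several ingredients are borrowed. The gap is used as a Lyapunov function in [8, 9], and the smoothing of best replies by noise goes back to [11]. Rank-one changes of the metric, controlled through a determinant, come from space dilation and the ellipsoid method [18, 14]. Stretching a sampling distribution along the steps taken is familiar from evolution strategies [19].

### 3.1. The Cloud

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the operator norm, and $e_1,\dots,e_n$ for the coordinate vectors. Put $Q=\{\xi\mid|\xi|_1\le1\}$.

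Fix $\varepsilon\in(0,1)$. Let $J=\lceil\log_2(8R/(r\varepsilon))\rceil$, let $K$ be the least power of two with $K\ge2^{14}n^{5/2}J^2$, and set

$$\tau=\frac1{2nJK},\qquad \gamma=\frac{\tau}{2\sqrt n},\qquad S=2^{28}n^3J^4,\qquad T=\left\lceil\frac{32nJ}{\gamma}\right\rceil. \tag{3.1}$$

Then

$$\gamma\le2^{-14},\qquad \gamma T\le33nJ,\qquad T\le132\,n^{5/2}J^2K=O(n^5J^4). \tag{3.2}$$

Let $\zeta\in\mathbb R^n$ have independent coordinates, each uniform on the $2K$ numbers $\pm\tau/2,\pm3\tau/2,\dots,\pm(2K-1)\tau/2$. Consider the random vector

$$\xi=\pm\left(\frac jJ\,e_k+\zeta\right). \tag{3.3}$$

The sign and the axis $k\in\{1,\dots,n\}$ are uniform. The *level* $j\in\{0,\dots,J-1\}$ has probability $\omega_j=2^{J-1-j}/(2^J-1)$. All these choices are independent. The distribution of $\xi$ is symmetric and has finite support, on which $|\xi|_1\le1-1/(2J)$. We denote the mean of a function $\varphi(\xi)$ by $P\varphi$.

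A *sample* is formed as follows. For each pair $(j,k)$, draw $S$ independent copies of $\zeta$. For each copy, include both vectors (3.3), each with weight $\omega_j/(2nS)$. This gives $2nJS$ vectors $\xi_\alpha$ with weights $p_\alpha$ such that

$$\sum_\alpha p_\alpha=1,\qquad \sum_\alpha p_\alpha\xi_\alpha=0. \tag{3.4}$$

Put $\hat P\varphi=\sum_\alpha p_\alpha\varphi(\xi_\alpha)$. For any fixed $\varphi$, we have $\mathbb E\,\hat P\varphi=P\varphi$. Note that all levels are sampled equally often, however small their weights.

### 3.2. Prediction and Step

The state of the method is a pair $(v,A)$, initially $(v^0,rI)$. An iteration consists of three operations.

1. Draw a fresh sample and obtain responses $w_\alpha$ to the queries $v+A\xi_\alpha$. Define the affine functions of a control $b\in\mathbb R^n$

$$w(b)=\sum_\alpha p_\alpha\bigl(1+\langle b,\xi_\alpha\rangle\bigr)w_\alpha,\qquad y(b)=A^{-1}\bigl(w(b)-v\bigr). \tag{3.5}$$

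2. Choose $b$ so that

$$|b|\le1,\qquad \langle b,y(b)\rangle\ge\tfrac13|y(b)|-1. \tag{3.6}$$

Put $\bar w=w(b)$ and $y=y(b)$. Choose a step length $h$ such that

$$\gamma/2\le h\,(n+|y|)\le\gamma. \tag{3.7}$$

3. Pass to the state

$$v^+=(1-h)v+h\bar w,\qquad A^+=(1-2h)A+h(\bar w-v)b^\top. \tag{3.8}$$

We denote the state after $t$ iterations by $(v^t,A_t)$ and the next step length by $h_t$. The output is $v^T$.

By (3.4) and $|b|\le1$, the prediction $\bar w$ is a convex combination of responses, so $\bar w\in\Omega$. Condition (3.6) asks that the control point roughly along the velocity that it produces. This is our form of the derivative feedback. It can be met for any responses.

**Lemma 1.** *For every affine mapping $y(b)=y_0+Hb$ of $\mathbb R^n$ into itself, there is a vector $b$ such that*

$$|b|\le\tfrac34,\qquad \langle b,y(b)\rangle\ge\tfrac13|y(b)|-\tfrac12. \tag{3.9}$$

*It can be found by solving $O(n\log(2+|y_0|+\|H\|))$ linear systems and at most one quadratic equation.*

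**Proof.** Take $n+1$ equally spaced rational values $\lambda_0\in[1,5/4)$. The progressions $\lambda_l=(5/4)^l\lambda_0$, $l\ge0$, are disjoint, so one of them contains no eigenvalue of $H$. We try them in turn and abandon a progression if it gives a singular system.

Put $b_l=(\lambda_lI-H)^{-1}y_0$, so that $y(b_l)=\lambda_lb_l$. Let $l$ be the first index with $|b_l|\le1/2$. This inequality certainly holds once $\lambda_l>\|H\|+2|y_0|$.

If $l=0$, then $|y(b_0)|\le5/8$ and $\langle b_0,y(b_0)\rangle\ge0$, which gives (3.9).

If $l\ge1$, then $|b_{l-1}|>1/2$. Choose $\sigma\in[0,1]$ such that $b=(1-\sigma)b_l+\sigma b_{l-1}$ satisfies $1/2\le|b|\le3/4$, for example by solving $|b|^2=1/4$. Then

$$y(b)=\lambda_l\left(b-\tfrac15\sigma b_{l-1}\right),\qquad |\sigma b_{l-1}|\le|b|+|b_l|\le2|b|.$$

Hence the cosine of the angle between $b$ and $y(b)$ is at least $\sqrt{1-4/25}>2/3$. Therefore $\langle b,y(b)\rangle\ge|y(b)|/3$. □

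## 4. GROWTH OF THE VOLUME

When the cloud is thin, $|y|$ may be exponentially large, and then $h$ is exponentially small. Every such short step increases the volume of the cloud by a fixed factor. Since the cloud stays in $\Omega$, the sum of the steps must be large.

**Lemma 2.** *For any samples and any responses in $\Omega$, the method is well defined. For all $t\le T$,*

$$v^t+A_tQ\subset\Omega,\qquad \|A_t^{-1}\|\le r^{-1}e^{99nJ}. \tag{4.1}$$

*Moreover,*

$$\prod_{t<T}(1-h_t)\le\varepsilon/8. \tag{4.2}$$

**Proof.** For $\xi\in Q$, put $s=\langle b,\xi\rangle\in[-1,1]$. By (3.8),

$$v^++A^+\xi=(1-2h)(v+A\xi)+h(1-s)v+h(1+s)\bar w. \tag{4.3}$$

This is a convex combination, so the inclusion in (4.1) follows by induction.

Next, $A^+=AB$ with $B=(1-2h)I+hyb^\top$, and $\|B-I\|\le2\gamma$ by (3.7). Thus all the matrices $A_t$ are invertible, and $\|A_t^{-1}\|\le r^{-1}(1-2\gamma)^{-T}\le r^{-1}e^{3\gamma T}$. Together with (3.2), this proves (4.1).

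By (3.6),

$$\det B=(1-2h)^{n-1}\bigl(1-2h+h\langle b,y\rangle\bigr)\ge(1-2h)^{n-1}\bigl(1+\tfrac13h|y|-3h\bigr).$$

We use (3.7) and the inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to obtain

$$\ln\det B\ge\tfrac13h|y|-3nh-13\gamma^2\ge\tfrac16\gamma-4nh-13\gamma^2\ge\tfrac18\gamma-4nh. \tag{4.4}$$

Since $v^T\pm A_Te_i\in\Omega$, each column of $A_T$ has length at most $R$. Hadamard's inequality gives $\det A_T\le R^n$. Summing (4.4) over the iterations, we find

$$\sum_{t<T}h_t\ge\frac{\gamma T}{32n}-\frac14\ln\frac Rr\ge J-\frac14\ln\frac Rr\ge\ln\frac8\varepsilon.$$

This implies (4.2). □

## 5. DECREASE OF THE AVERAGED GAP

If $\bar V=0$, every point of $\Omega$ is a solution. Otherwise we divide $\Phi$ by $\bar V$, which does not affect the method. Thus in this section $0\le V\le1$. Put $q=\varepsilon/8$, so that $2^{-J}\le q$.

Fix the state $(v,A)$ at the start of an iteration, and set

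$$f(\xi)=V(v+A\xi),\qquad U=Pf.$$

The function $f$ is convex on $Q$. Let $U^+$ be the corresponding mean for the next state. By (3.8),

$$v^++A^+\xi=v+A\bigl(\xi+d(\xi)\bigr),\qquad d(\xi)=h\bigl[(1+\langle b,\xi\rangle)y-2\xi\bigr]. \tag{5.1}$$

Hence $U^+=Pf(\xi+d(\xi))$. For $\xi\in Q$, condition (3.7) gives

$$|d(\xi)|_1\le2h(\sqrt n\,|y|+1)\le2\sqrt n\,\gamma=\tau. \tag{5.2}$$

Since $\tau\le1/(2J)$, both points $\xi\pm d(\xi)$ lie in $Q$ whenever $\xi$ is in the support of (3.3).

At each point of this support, fix a subgradient $g(\xi)$ of $f$ before the sample is drawn. Define

$$D(\xi)=\sum_{i=1}^n\bigl[f(\xi+\tau e_i)+f(\xi-\tau e_i)-2f(\xi)\bigr],$$

$$X(\xi)=\bigl(f(\xi)-2\langle g(\xi),\xi\rangle,\ g(\xi),\ g(\xi)\xi^\top\bigr)\in\mathbb R^{1+n+n^2}.$$

These objects are used only in the analysis.

**Lemma 3.** *Let (1.3) hold. For any sample and any responses satisfying (1.4),*

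$$U^+\le(1-h)U+\eta,\qquad \eta=PD+\hat PD+\sqrt2\,\gamma\,|PX-\hat PX|+2\theta. \tag{5.3}$$

**Proof.** The function $u\mapsto f(\xi+u)+f(\xi-u)-2f(\xi)$ is convex, even and nonnegative. Its maximum over $|u|_1\le\tau$ is therefore attained at some $\tau e_i$. Writing $d=d(\xi)$ and using (5.2), we obtain

$$f(\xi+d)+f(\xi-d)-2f(\xi)\le D(\xi). \tag{5.4}$$

Together with the subgradient inequalities at $\xi\pm d$, this yields

$$\langle g,d\rangle\le f(\xi+d)-f(\xi)\le\langle g,d\rangle+D(\xi). \tag{5.5}$$

Put $\psi_\alpha(x)=\Psi(v+Ax,w_\alpha)$, $d_\alpha=d(\xi_\alpha)$ and $s_\alpha=\langle b,\xi_\alpha\rangle$. Each $\psi_\alpha$ is convex, $\psi_\alpha\le f$ on $Q$, and $\psi_\alpha(\xi_\alpha)\ge f(\xi_\alpha)-\theta$. By (4.3) and the convexity of $\Psi$ in its first argument,

$$\psi_\alpha(\xi_\alpha+d_\alpha)\le(1-2h)f(\xi_\alpha)+h(1-s_\alpha)f(0)+h(1+s_\alpha)\Psi(\bar w,w_\alpha).$$

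The factors $1+s_\alpha$ are the same as in the definition (3.5) of the prediction. Hence concavity in the second argument gives

$$\sum_\alpha p_\alpha(1+s_\alpha)\Psi(\bar w,w_\alpha)\le\Psi(\bar w,\bar w)=0.$$

By (3.4), we also have $\sum_\alpha p_\alpha(1-s_\alpha)=1$ and $f(0)\le\hat Pf$. Consequently,

$$\sum_\alpha p_\alpha\psi_\alpha(\xi_\alpha+d_\alpha)\le(1-h)\hat Pf. \tag{5.6}$$

On the other hand, the convexity of $\psi_\alpha$ and (5.4) imply

$$\psi_\alpha(\xi_\alpha+d_\alpha)\ge2f(\xi_\alpha)-2\theta-f(\xi_\alpha-d_\alpha)\ge f(\xi_\alpha+d_\alpha)-D(\xi_\alpha)-2\theta.$$

We substitute this in (5.6) and apply the left inequality in (5.5). The result is

$$\hat P\bigl[hf+\langle g,d\rangle\bigr]\le\hat PD+2\theta. \tag{5.7}$$

The right inequality in (5.5) gives

$$U^+\le(1-h)U+P\bigl[hf+\langle g,d\rangle\bigr]+PD. \tag{5.8}$$

Finally, $hf+\langle g,d\rangle$ is the inner product of $X(\xi)$ with the vector $h\,(1,y,yb^\top)$. This vector does not depend on $\xi$, and its length is at most $\sqrt2\,\gamma$. Thus the two means in (5.7) and (5.8) differ by at most $\sqrt2\,\gamma|PX-\hat PX|$. This proves (5.3). □

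The error $\eta$ is nonnegative and does not depend on the current responses. For a polylogarithmic dependence on $\varepsilon$, it must be small relative to $U$. The difficulty is that a convex function can be small on most of a cloud and very large just outside it. The levels in (3.3) deal with this. Each level controls $f$ near the preceding one, and the last level has so little weight that the bound $f\le1$ suffices there.

**Lemma 4.** *If $\theta\le\varepsilon/(32T)$, then, conditionally on the past,*

$$\mathbb E\,\eta\le\frac{U+2q}{2T}. \tag{5.9}$$

**Proof.** For a level $j$, put $\rho_j=(j+1)/J$ and

$$a_{ji}=f(\rho_je_i)+f(-\rho_je_i),\qquad \bar a_j=\frac1n\sum_{i=1}^na_{ji}.$$

For $j\le J-2$, Jensen's inequality shows that $\bar a_j$ is at most twice the conditional mean of $f$ on level $j+1$. Moreover, $\omega_j=2\omega_{j+1}$. For the last level, $\bar a_{J-1}\le2$ and $\omega_{J-1}\le2q$. Therefore

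$$\sum_j\omega_j\bar a_j\le4(U+q). \tag{5.10}$$

Let $\xi$ be a point (3.3) with level $j$ and axis $k$, and let $x=\xi+\sigma e_i$ with $|\sigma|\le1/(2J)$. The coordinates of $\zeta$ are at most $1/(2nJ)$ in absolute value, so $|x|_1\le\rho_j$. Write $x$ as a convex combination of $0$ and the points $\pm\rho_je_l$. Since $f\ge0$ and $f(0)\le\bar a_j/2$, we get

$$f(x)\le f(0)+\sum_l\frac{|x_l|}{\rho_j}a_{jl}\le a_{jk}+a_{ji}+\bar a_j=:m_{jki}. \tag{5.11}$$

Difference quotients of a convex function are monotone. Hence

$$f(\xi\pm\tau e_i)-f(\xi)\le2J\tau\,m_{jki},\qquad |g_i(\xi)|\le2J\,m_{jki}. \tag{5.12}$$

Since $m_{jki}\le3n\bar a_j$, we also have

$$\sum_{k,i}m_{jki}=3n^2\bar a_j,\qquad \sum_{k,i}m_{jki}^2\le9n^3\bar a_j^2. \tag{5.13}$$

Let us estimate $PD$. Fix $j$, $k$, the sign, and all coordinates of $\zeta$ except the $i$th. Then the $i$th coordinate of $\xi$ is uniform on a progression with $2K$ terms and difference $\tau$. Summed over this progression, the $i$th term of $D$ telescopes to two outward differences at the endpoints. By (5.12), its mean is at most $2J\tau m_{jki}/K$. From (5.13) and (5.10),

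$$\mathbb E\,\hat PD=PD\le\frac{6nJ\tau}{K}\sum_j\omega_j\bar a_j\le\frac{12}{K^2}(U+q). \tag{5.14}$$

Let us estimate the sampling error. Put $\mu_{jk}^2=\sum_im_{jki}^2$. At a point with level $j$ and axis $k$, we have $0\le f\le\mu_{jk}$, $|g|\le2J\mu_{jk}$ and $|\xi|\le1$. Hence $|X|\le6J\mu_{jk}$.

The contribution of level $j$ to $\hat PX$ is $\omega_j$ times the average of $nS$ independent vectors $\frac12[X(\xi)+X(-\xi)]$, with $S$ vectors for each axis. By (5.13), the mean square deviation of this average from its expectation is at most

$$\frac1{n^2S}\sum_k36J^2\mu_{jk}^2\le\frac{324\,nJ^2\bar a_j^2}{S}.$$

Taking square roots, summing over the levels and using (5.10), we obtain

$$\mathbb E\,|PX-\hat PX|\le72J\sqrt{n/S}\,(U+q). \tag{5.15}$$

By (3.1) and (3.2),

$$\frac{24T}{K^2}\le\frac{24\cdot132}{2^{14}}<\frac14,\qquad 72\sqrt2\,\gamma TJ\sqrt{n/S}\le\frac{102\cdot33}{2^{14}}<\frac14.$$

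Thus (5.14) and (5.15) give $\mathbb E\,\eta\le(U+q)/(2T)+2\theta$. Since $2\theta\le q/(2T)$, inequality (5.9) follows. □

## 6. CONVERGENCE TO AN ARBITRARY EQUILIBRIUM

**Theorem 1.** *Let $\Omega\subset\mathbb R^n$ be a compact convex set lying between the balls of radii $r$ and $R$ about $v^0$. Let $\Phi$ be continuous and satisfy (1.3), and let $0<\varepsilon<1$. If the responses satisfy (1.4) with $\theta\le\varepsilon/(32T)$, then the output $v^T\in\Omega$ of method (3.5)–(3.8) satisfies*

$$\mathbb E\,V(v^T)\le\varepsilon\bar V. \tag{6.1}$$

*The method makes $O(n^9J^9)$ queries, all in $\Omega$, where $J=\lceil\log_2(8R/(r\varepsilon))\rceil$. The number of arithmetic operations, comparisons, square roots and random bits is polynomial in $n$ and $J$.*

**Proof.** As in Section 5, assume that $\bar V=1$. Let $U_t$ and $\eta_t$ be the quantities of that section for the state $(v^t,A_t)$. The step lengths are random, so we normalize by their product. Put

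$$Z_t=\max\Bigl\{q,\ \prod_{l<t}(1-h_l)\Bigr\},\qquad Y_t=U_t/Z_t.$$

Then $Z_{t+1}\ge(1-h_t)Z_t$ and $h_t\le1/2$. Lemma 3 gives

$$Y_{t+1}\le Y_t+2\eta_t/Z_t.$$

The number $Z_t\ge q$ is determined before the next sample is drawn. By Lemma 4,

$$\mathbb E\,(Y_{t+1}+2)\le(1+1/T)\,\mathbb E\,(Y_t+2).$$

Since $Y_0\le1$, we obtain $\mathbb E\,Y_T\le3e-2<8$. By (4.2), $Z_T=q$ on every run, so $\mathbb E\,U_T\le8q=\varepsilon$. The distribution (3.3) has mean zero, and Jensen's inequality gives $V(v^T)\le U_T$. This proves (6.1).

The number of queries is $2nJST=O(n^9J^9)$, and they lie in $\Omega$ by (4.1). The second estimate in (4.1) shows that

$$|y(b)|\le(2R/r)e^{99nJ}=e^{O(nJ)}\qquad\text{for }|b|\le1. \tag{6.2}$$

Hence $|y_0|$ and $\|H\|$ in Lemma 1 are at most $e^{O(nJ)}$, and each prediction requires $O(n^2J)$ linear systems. The remaining work in an iteration is polynomial in $n$ and the sample size. □

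By Markov's inequality, replacing $\varepsilon$ by $\varepsilon\delta$ gives $V(v^T)\le\varepsilon\bar V$ with probability at least $1-\delta$. The cost is polynomial in $\log(1/\delta)$.

Theorem 1 includes degenerate equilibria. Suppose in addition that the growth condition of [2] holds:

$$\Phi(w,w)-\Phi(w,v^*)\ge\kappa|w-v^*|^{1+\nu}\qquad\forall w\in\Omega,$$

where $\kappa>0$ and $0\le\nu<\infty$. The left-hand side is at most $V(w)$, so

$$\mathbb E\,|v^T-v^*|^{1+\nu}\le\varepsilon\bar V/\kappa.$$

Thus the cost of approaching $v^*$ is polynomial in $\nu$ and only polylogarithmic in the condition number $\bar V/\kappa$. Similarly, if $\Phi(v,\cdot)$ is strongly convex with modulus $\mu$, then $\mathbb E\,|v^T-G(v^T)|^2\le2\varepsilon\bar V/\mu$.

With exact responses, the method sees only $G$. It is therefore enough that *some* continuous function satisfying (1.3) generates the given extremal mapping, and the estimates then refer to that function. For example, each player of a game from Section 2 may apply an unknown strictly increasing transformation to the cost.

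## 7. EXACT SOLUTION OF BILINEAR PROBLEMS

Let $\Omega$ be a polytope, possibly with exponentially many vertices and facets, and let

$$\Phi(v,w)=\langle Mv+c,w\rangle,\qquad M^\top=-M. \tag{7.1}$$

This is the form of the linear two-person game in [2]. Although $M$ and $c$ are never observed, the output of the method can be rounded to an exact solution.

The rounding technique is that of [14]. It uses the following result [20, Proposition 1.39]. Given $u\in\mathbb Q^n$ and a rational $\sigma\in(0,1)$, one can find in polynomial time a vector $z\in\mathbb Z^n$ and an integer $N$ such that

$$1\le N\le2^{n(n+1)/4}\sigma^{-n},\qquad |z_i-Nu_i|\le\sigma\quad(i=1,\dots,n). \tag{7.2}$$

**Theorem 2.** *Let $\Phi$ have the form (7.1), and let the polytope $\Omega$ contain the ball of radius $r$ about $v^0$. Suppose that $M$, $c$, $v^0$, $r$ and each vertex of $\Omega$ are rational, of binary length at most $\ell$, and that every response is an optimal vertex. Given only $v^0$, $r$, $\ell$ and $\delta\in(0,1)$, a randomized algorithm finds an exact solution of (1.1) with probability at least $1-\delta$. Its numbers of queries and bit operations are polynomial in $n$, $\ell$ and $\log(1/\delta)$.*

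**Proof.** We may assume that $\delta$ is a power of two. The function $\Psi(v,w)=\langle c-M^\top w,v\rangle-\langle c,w\rangle$ is affine in $v$. Hence $\Omega^*$ is defined by the facet inequalities of $\Omega$ and the inequalities $\Psi(v,w)\le0$, where $w$ runs over the vertices.

The facet inequalities can be written with binary length $O(n^2\ell)$ [21, Theorem 10.2]. After clearing denominators, we obtain a description of $\Omega^*$ by integer inequalities $\langle a,v\rangle\le a_0$ such that

$$|a|_1\le W,\qquad \langle a,v\rangle-a_0\le W\,V(v)\quad\forall v\in\Omega. \tag{7.3}$$

Here $W$ is an integer of polynomial length that depends only on $n$ and $\ell$. Enlarging it, we may assume that $\bar V\le W$ and take $R=W$.

Put $N_0=2^{n^2}(3W)^n$ and run the method with $\varepsilon=\delta/(3W^2N_0)$. By Theorem 1, with probability at least $1-\delta$ we have $V(v^T)\le1/(3WN_0)$. Apply (7.2) to $u=v^T$ with $\sigma=1/(3W)$. For each inequality in the description of $\Omega^*$,

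$$\langle a,z\rangle-Na_0\le NW\,V(v^T)+W\sigma\le\tfrac23.$$

The left-hand side is an integer, so it is nonpositive. Hence $z/N\in\Omega^*$.

It remains to run the method with rational numbers of polynomial length. In Lemma 1, find the interpolation parameter by bisection, stopping when $1/2\le|b|\le3/4$. This takes time polynomial in the length of the current data. Then round $b$ to $O(nJ)$ binary places. By (6.2) and the slack between (3.9) and (3.6), the rounded vector satisfies (3.6). Take $h$ in (3.7) to be a power of two. By (6.2), its length is $O(nJ)$.

The prediction $\bar w$ is computed from $b$, the sample and vertices of $\Omega$. Its length therefore has a polynomial bound that is independent of the iteration. By (3.8), the common denominator of $v$ and $A$ gains only polynomially many digits per iteration, while their entries remain bounded by (4.1). All numbers thus have polynomial length. □

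Recall that a pair of mixed strategies is an *$\varepsilon$-well-supported equilibrium* if every pure strategy used with positive probability is within $\varepsilon$ of a best reply. This is the solution concept of [16].

**Corollary.** *Consider an $m_1\times m_2$ zero-sum game, $m_1,m_2\ge2$, accessible only through exact pure best replies with arbitrary tie-breaking. Put $m=m_1+m_2$, and let $\varepsilon,\delta\in(0,1)$.*

*(a) If the payoffs are integers of absolute value at most a known number $C\ge2$, an exact equilibrium can be found with probability at least $1-\delta$ in time polynomial in $m$ and $\log(C/\delta)$.*

*(b) If the payoffs are real numbers in $[0,1]$, an $\varepsilon$-well-supported equilibrium can be found with probability at least $1-\delta$ in time polynomial in $m$ and $\log(1/(\varepsilon\delta))$.*

**Proof.** Drop the last coordinate of each mixed strategy. Then $n=m-2$, and we can take the uniform strategies as $v^0$, with $r=m^{-2}$ and $R=2$. The function $\Phi$ of Section 2 has the form (7.1) up to a term depending only on $v$, which does not change $\Psi$. Thus (a) follows from Theorem 2.

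For (b), put $\sigma=\varepsilon/(8m)$. By Theorem 1 and Markov's inequality, we obtain, with probability at least $1-\delta$, a pair of strategies with gap at most $\varepsilon\sigma/2$. The rational implementation above still applies, since it uses only the responses.

Every pure strategy of probability at least $\sigma$ is then within $\varepsilon/2$ of a best reply. Delete the other pure strategies and renormalize. Each mixed strategy changes by at most $2m\sigma$ in the $\ell_1$ norm. Hence the loss of a surviving pure strategy, relative to a best reply, increases by at most $4m\sigma=\varepsilon/2$. □

For zero-sum games, the corollary removes the restriction in [16] that one player have a constant number of strategies.

Thus, under condition (1.3), the values of an extremal mapping suffice to approximate its fixed points, in the sense of the gap, with complexity polynomial in the dimension and in the number of required digits. Rational bilinear problems can be solved exactly. The method is randomized, and its exponents and constants are too large for practical use. The result does not cover skew-symmetric functions that violate (1.3).

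## LITERATURE CITED

1. H. Nikaido and K. Isoda, *Pacific J. Math.*, **5**, Suppl. 1, pp. 807–815 (1955).
2. A.S. Antipin, "On differential prediction-type gradient methods for computing fixed points of extremal mappings," *Differential Equations*, **31**, No. 11, pp. 1754–1763 (1995).
3. G.W. Brown, in: *Activity Analysis of Production and Allocation*, Wiley, New York (1951), pp. 374–376.
4. J. Robinson, *Ann. of Math.*, **54**, pp. 296–301 (1951).
5. H.N. Shapiro, *Comm. Pure Appl. Math.*, **11**, pp. 587–593 (1958).
6. C. Daskalakis and Q. Pan, "A counter-example to Karlin's strong conjecture for fictitious play," *Proc. 55th IEEE FOCS* (2014).
7. J. Abernethy, J. Lazarsfeld, and A. Wibisono, "Arbitrarily slow polynomial convergence of fictitious play," arXiv:2610.08768 (2026).
8. S. Uryas'ev and R.Y. Rubinstein, *IEEE Trans. Automat. Control*, **39**, pp. 1263–1267 (1994).
9. J. Hofbauer and S. Sorin, *Discrete Contin. Dyn. Syst. Ser. B*, **6**, pp. 215–224 (2006).
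10. M. Hough, "Convergence of the Frank–Wolfe algorithm for monotone variational inequalities," arXiv:2603.12104 (2026).
11. J. Hannan, in: *Contributions to the Theory of Games*, Vol. III, Princeton (1957), pp. 97–139.
12. A. Kalai and S. Vempala, *J. Comput. System Sci.*, **71**, pp. 291–307 (2005).
13. A. Dziwoki and R. Horčík, "Perturbing best responses in zero-sum games," arXiv:2511.12523 (2025).
14. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin (1988).
15. A. Nemirovski, S. Onn, and U.G. Rothblum, *Math. Oper. Res.*, **35**, pp. 52–78 (2010).
16. P.W. Goldberg and F.J. Marmolejo-Cossío, "Learning convex partitions and computing game-theoretic equilibria from best response queries," arXiv:1807.06170 (2018).
17. E. Even-Dar, Y. Mansour, and U. Nadav, "On the convergence of regret minimization dynamics in concave games," *Proc. 41st ACM STOC* (2009).
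18. N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin (1985).
19. N. Hansen and A. Ostermeier, *Evolutionary Computation*, **9**, pp. 159–195 (2001).
20. A.K. Lenstra, H.W. Lenstra, Jr., and L. Lovász, *Math. Ann.*, **261**, pp. 515–534 (1982).
21. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).
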